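# CODERIVATIVES OF EFFICIENT POINT MAPS IN BANACH SPACES: SHARP DOMINATION CONDITIONS AND THE ROLE OF THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, coderivatives of the efficient point map of a parametric vector set-valued optimization problem are computed from those of its feasible value map. For arbitrary Banach spaces, pointed closed convex cones and dual vectors, we give necessary and sufficient conditions for the Fréchet formula and the mixed upper estimate to hold in a problem and all its subproblems. For real-analytic objectives with finite-dimensional parameters and decisions, and closed locally bounded constraints, no domination or selection assumption is needed at strictly positive dual vectors, whatever the cone. At uniformly positive dual vectors, we determine exactly which cones give the Fréchet formula for all closed convex problems, and which give the normal upper estimate under the previously used assumptions. Examples show that the results are sharp.

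## 1. INTRODUCTION

How the efficient frontier of a vector optimization problem responds to a change of parameters is a basic question in theory and in applications. Tanino [14] and Shi [13] answered it with contingent derivatives, which are built from tangent cones. Coderivatives [11] are built from normal cones and give dual information of multiplier type.

Huy, Mordukhovich and Yao [10] and Chuong and Yao [6] studied coderivatives of the efficient point map in infinite dimensions, using the domination property and order semicontinuity. Xue, Li, Liao and Yao [16] pointed out gaps in these papers and treated set-valued objectives. Besides chain rule conditions, their main result [16, Theorem 3.1] requires the domination property, upper Lipschitzian selections of dominating efficient points, and a uniformly positive dual vector. Later contributions concern finite-dimensional spaces. Xue [15] treats arbitrary dual vectors and the Aubin property, An, Hung and Tuyen [2] treat convex problems, and Hoff and Mehlitz [8] treat frontier maps in bilevel optimization.

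In infinite dimensions these requirements are severe. The natural cones of $C[0,1]$, $\ell^r$ and $L^r[0,1]$, $1<r<\infty$, have no uniformly positive functional, so [16, Theorem 3.1] says nothing about them.

In this paper, we replace the three requirements by one inequality, which makes sense for every cone and every dual vector (Theorem 3.1). For the Fréchet and mixed coderivatives, the resulting conditions are also necessary if the formulas are to persist under Lipschitz changes of the parameter and upper bounds on the objective (Proposition 3.2). We then show when they hold automatically (Theorem 3.2).

- For analytic objectives, with finite-dimensional parameters and decisions and a closed locally bounded constraint map, they hold for every cone and every strictly positive dual vector. This is false for $C^\infty$ objectives.
- At a uniformly positive dual vector, the Fréchet formula holds for all closed convex problems exactly when the unit ball of the cone is weakly compact. It holds for all closed locally bounded problems exactly when this ball is compact.
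- At such a vector, the normal coderivative estimate follows from the assumptions of [16] exactly when this ball is a limited set. In particular, that part of [16, Theorem 3.1] fails in Hilbert space.

Section 2 collects the definitions and the known facts that we use. Section 3 contains the results and examples, and ends with an application to operator constraints.

All spaces are real Banach spaces, and products carry the sum norm. Weak* convergence is written $\xrightarrow{*}$. The cone $K\subset Y$ is closed, convex, pointed and nonzero, and $K_1=\{k\in K\mid\|k\|\le1\}$. We write $K^*$ for the set of functionals that are nonnegative on $K$, and put

$$K^*_{sp}=\{y^*\mid\langle y^*,k\rangle>0\ \ \forall k\in K\setminus\{0\}\},\qquad K^*_{up}=\{y^*\mid\exists\beta>0:\ \langle y^*,k\rangle\ge\beta\|k\|\ \ \forall k\in K\}.$$

## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1.** [11]. For $z_0\in\Omega$ and $\eta\ge0$, let

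$$\hat N_\eta(z_0,\Omega)=\Big\{z^*\ \Big|\ \limsup_{z\xrightarrow{\Omega}z_0}\frac{\langle z^*,z-z_0\rangle}{\|z-z_0\|}\le\eta\Big\}.\tag{1}$$

This is the whole dual space if $z_0$ is isolated in $\Omega$. Let $\Phi:P\rightrightarrows Y$ and $\bar z\in\operatorname{gph}\Phi$.

(i) The Fréchet coderivative is $\hat D^*\Phi(\bar z)(y^*)=\{u^*\mid(u^*,-y^*)\in\hat N_0(\bar z,\operatorname{gph}\Phi)\}$.

(ii) The normal coderivative $D_N^*\Phi(\bar z)(y^*)$ consists of all $u^*$ for which there are $z_k\to\bar z$ in $\operatorname{gph}\Phi$, $\eta_k\to0_+$, $u_k^*\xrightarrow{*}u^*$ and $y_k^*\xrightarrow{*}y^*$ with $(u_k^*,-y_k^*)\in\hat N_{\eta_k}(z_k,\operatorname{gph}\Phi)$.

(iii) The mixed coderivative $D_M^*\Phi(\bar z)(y^*)$ is obtained by requiring $\|y_k^*-y^*\|\to0$ in (ii).

The symbol $D^*$ denotes either $D_M^*$ or $D_N^*$. We call $\Phi$ regular at $\bar z$ if $D_N^*\Phi(\bar z)=\hat D^*\Phi(\bar z)$. If the graph is convex, $\Phi$ is regular and the coderivatives are given by the normal cone of convex analysis [11].

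**Definition 2.2.** Let $(\bar p,\bar y)\in\operatorname{gph}\Phi$. The map $\Phi$ is *inner semicontinuous* at $(\bar p,\bar y)$ if, whenever $p_k\to\bar p$ in $\operatorname{dom}\Phi$, there are $y_k\in\Phi(p_k)$ with $y_k\to\bar y$. It admits a *local upper Lipschitzian selection* at $(\bar p,\bar y)$ if, for some $\ell$ and all $p\in\operatorname{dom}\Phi$ near $\bar p$, there is $y\in\Phi(p)$ with $\|y-\bar y\|\le\ell\|p-\bar p\|$.

**Definition 2.3.** A bounded set $B\subset Y$ is *limited* if every weak*-null sequence in $Y^*$ converges to zero uniformly on $B$.

Compact sets are limited. In separable and in reflexive spaces, limited sets are relatively compact [5].

**Proposition 2.1.**

(i) [1, Theorem 1.5.6]. *A bounded closed convex set that misses $0$ and is not weakly compact contains a basic sequence.*

(ii) [12]. *The ring $\mathcal O$ of convergent real power series in $d$ variables is Noetherian and local. If $\mathfrak m$ is its maximal ideal, then every ideal $I$ satisfies $I=\bigcap_n(I+\mathfrak m^n)$ (Krull's theorem).*

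## 3. MAIN RESULTS

Given $F:P\times X\rightrightarrows Y$ and $C:P\rightrightarrows X$, we study the problem

$$\operatorname{Min}_K\{F(p,x)\mid x\in C(p)\},\tag{2}$$

where $\operatorname{Min}_KA=\{y\mid A\cap(y-K)=\{y\}\}$. Its feasible value map and its efficient point map are

$$G(p)=\bigcup_{x\in C(p)}F(p,x),\qquad\mathcal F(p)=\operatorname{Min}_KG(p).$$

Every map $G:P\rightrightarrows Y$ arises in this way, with $X=Y$, $F(p,x)=x$ and $C=G$. Fix $\bar z=(\bar p,\bar y)\in\operatorname{gph}\mathcal F$ and $y^*\in Y^*$. We first study the relations

$$\hat D^*\mathcal F(\bar z)(y^*)=\hat D^*G(\bar z)(y^*),\tag{3}$$

$$D^*\mathcal F(\bar z)(y^*)\subset D^*G(\bar z)(y^*).\tag{4}$$

For $z=(p,y)$, let $\Gamma(z)=\{\theta\in K\mid y-\theta\in\mathcal F(p)\}$.

**Definition 3.1.** Let $\varepsilon,\delta>0$. A sequence $z_j\to z_0$ in $\operatorname{gph}G$, with $z_0\in\operatorname{gph}\mathcal F$, is *$(\varepsilon,\delta)$-dominated* if, along some subsequence, there are $\theta_j\in\Gamma(z_j)$ with

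$$\theta_j\to0,\qquad\varepsilon\|\theta_j\|\le\langle y^*,\theta_j\rangle+\delta\|z_j-z_0\|.\tag{5}$$

We consider three conditions.

- **(D)** For every $\delta>0$, each sequence in $\operatorname{gph}G$ converging to $\bar z$ is $(\varepsilon,\delta)$-dominated for some $\varepsilon>0$.
- **(DM)** For every $\delta>0$ there are $\varepsilon>0$ and a neighborhood $W$ of $\bar z$ such that each sequence in $\operatorname{gph}G$ converging to a point of $W\cap\operatorname{gph}\mathcal F$ is $(\varepsilon,\delta)$-dominated.
- **(DN)** Condition (DM) holds, and the $\theta_j$ can be chosen so that $\theta_j/\|\theta_j\|\in B$ whenever $\theta_j\ne0$, where $B$ is a limited set depending only on $\delta$.

Clearly (DN) implies (DM), which implies (D). If $K_1$ is limited, then (DN) and (DM) coincide.

**Remark 3.1.** The assumption of [16, Theorem 3.1] is the following.

**(H)** $G(p)\subset\mathcal F(p)+K$ for $p$ near $\bar p$, and $\mathcal R(p,y)=\mathcal F(p)\cap(y-K)$ admits a local upper Lipschitzian selection at every point of its graph near $(\bar p,\bar y,\bar y)$.

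Under (H), for $z_0\in\operatorname{gph}\mathcal F$ near $\bar z$ we can choose $\theta_j\in\Gamma(z_j)$ with $\|\theta_j\|\le(\ell+1)\|z_j-z_0\|$, where $\ell$ depends on $z_0$. Hence:

- (D) holds for every $y^*\in K^*$, with $\varepsilon=\delta/(\ell+1)$;
- (DM) holds for every $y^*\in K^*$ if $\ell$ does not depend on $z_0$;
- (DM) holds for every $y^*\in K^*_{up}$, with $\varepsilon=\beta$. Here inner semicontinuity of $\mathcal R$ at the points $(p_0,y_0,y_0)$ would suffice.

The use of uniform positivity to absorb $\|\theta_j\|$ goes back to [6, 10].

**Proposition 3.1.**

(i) *Condition (D) implies (3).*

(ii) *Assume (DM) if $D^*=D_M^*$, and (DN) if $D^*=D_N^*$. Then $D^*\mathcal F(\bar z)(y^*)$ is exactly the set of those elements of $D^*G(\bar z)(y^*)$ whose defining points $z_k$ can be taken in $\operatorname{gph}\mathcal F$. In particular (4) holds. It is an equality if $G=G+K$.*

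*Proof.* Since $\operatorname{gph}\mathcal F\subset\operatorname{gph}G$, an $\eta$-normal to $\operatorname{gph}G$ at a point of $\operatorname{gph}\mathcal F$ is an $\eta$-normal to $\operatorname{gph}\mathcal F$. This gives one inclusion in each description.

For the other, let $z^*=(u^*,-v^*)\in\hat N_\eta(z_0,\operatorname{gph}\mathcal F)$. Let $z_j\to z_0$ and $\theta_j\in\Gamma(z_j)$ satisfy (5), and suppose that

$$|\langle v^*-y^*,\theta_j\rangle|\le\sigma\|\theta_j\|,\qquad\eta+\sigma<\varepsilon.$$

The points $z_j'=z_j-(0,\theta_j)$ lie in $\operatorname{gph}\mathcal F$ and tend to $z_0$. So for any $\eta'\in(\eta,\varepsilon-\sigma)$ and all large $j$,

$$\begin{aligned}\langle z^*,z_j-z_0\rangle&=\langle z^*,z_j'-z_0\rangle-\langle v^*,\theta_j\rangle\\&\le\eta'\|z_j-z_0\|+(\eta'+\sigma)\|\theta_j\|-\langle y^*,\theta_j\rangle\\&\le(\eta'+\delta)\|z_j-z_0\|.\end{aligned}\tag{6}$$

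(i) Take $z_0=\bar z$, $v^*=y^*$ and $\eta=\sigma=0$. Apply (D) and (6) to a sequence realizing the upper limit in (1) for $\operatorname{gph}G$. This upper limit is at most $\delta$ for every $\delta>0$, which proves (3).

(ii) Let $z_k^*=(u_k^*,-y_k^*)\in\hat N_{\eta_k}(z_k,\operatorname{gph}\mathcal F)$ define an element of $D^*\mathcal F(\bar z)(y^*)$. Let $\mu_k$ be the least $\eta\ge0$ with $z_k^*\in\hat N_\eta(z_k,\operatorname{gph}G)$.

Fix $\delta>0$ and take $\varepsilon$, $W$ and, in the normal case, $B$ from Definition 3.1. Put $\sigma_k=\|y_k^*-y^*\|$ in the mixed case, and $\sigma_k=\sup_{b\in B}|\langle y_k^*-y^*,b\rangle|$ in the normal case. Then $\sigma_k\to0$. For large $k$ we have $z_k\in W$ and $\eta_k+\sigma_k<\varepsilon$, so (6) gives $\mu_k\le\eta_k+\delta$. As $\delta$ is arbitrary, $\mu_k\to0$, which is the required description.

Finally, let $G=G+K$ and $z_k^*\in\hat N_{\eta_k}(z_k,\operatorname{gph}G)$ with $z_k\to\bar z$. Along a subsequence there are $\theta_k\in\Gamma(z_k)$ with $\theta_k\to0$. As in [16, Proposition 3.2], the inclusion $\operatorname{gph}\mathcal F+(0,\theta_k)\subset\operatorname{gph}G$ gives $z_k^*\in\hat N_{\eta_k}(z_k-(0,\theta_k),\operatorname{gph}\mathcal F)$. So (4) is an equality. ∎

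We next show that (D) and (DM) cannot be weakened. As for constraint qualifications [7], necessity refers to a family of problems.

A *subproblem* is given by a subset $T\ni0$ of a Banach space $Q$, a Lipschitz map $\pi:T\to P$ with $\pi(0)=\bar p$, and sets $U(q)=U(q)-K\subset Y$ with $\bar y\in U(0)$. The set $T$ need not be closed. The feasible value map and the efficient point map of the subproblem are

$$G'(q)=G(\pi(q))\cap U(q),\qquad\mathcal F'(q)=\mathcal F(\pi(q))\cap U(q)\qquad(q\in T),$$

and both are empty off $T$. Its reference point is $(0,\bar y)$. Up to a translation, (2) is a subproblem of itself.

**Proposition 3.2.** *Let $y^*\in Y^*$ be arbitrary.*

(i) *(D) holds if and only if (3) holds for every subproblem.*

(ii) *(DM) holds if and only if (4) holds with $D^*=D_M^*$ for every subproblem.*

*Proof.* Let $\ell\ge1$ be a Lipschitz constant of $\pi$. At a point $(q,y)\in\operatorname{gph}G'$, the set $\Gamma$ of the subproblem is $\Gamma(\pi(q),y)$. Using $\delta/\ell$ in place of $\delta$, we see that subproblems inherit (D) and (DM). Proposition 3.1 now gives the "only if" parts. For the converses we use $Q=\mathbb R$ and $U(t)=u(t)-K$.

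*A building block.* Suppose that $z_j=(p_j,y_j)\to z_0=(p_0,y_0)$ is not $(\varepsilon,\delta)$-dominated, and put $s_j=\|z_j-z_0\|$. Then there is $r>0$ such that, for all large $j$,

$$\langle y^*,\theta\rangle+\delta s_j<\varepsilon\|\theta\|\quad\text{whenever }\theta\in\Gamma(z_j),\ \|\theta\|\le r.\tag{7}$$

Indeed, otherwise we could select a subsequence satisfying (5). Since $0\in\Gamma(z_0)$, (7) forces $s_j>0$ for large $j$. Passing to a subsequence, assume that $0<s_{j+1}\le s_j/4$ and $\langle y^*,y_j-y_0\rangle/s_j\to a$.

The *block at $t_0\in\mathbb R$* consists of $t_0$ and the open intervals $I_j=(t_0+s_j,\ t_0+(1+1/j)s_j)$. Put $(\pi,u)=z_0$ at $t_0$ and $(\pi,u)=z_j$ on $I_j$. Then $\pi$ is $4$-Lipschitz on the block, and $G'(t_0)=\mathcal F'(t_0)=\{y_0\}$. If $T$ coincides with the block near $t_0$, we claim that

$$(t^*,-v^*)\in\hat N_\eta((t_0,y_0),\operatorname{gph}G')\ \Longrightarrow\ t^*\le a+\|v^*-y^*\|+2\eta,\tag{8}$$

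$$b\le a+\delta\ \Longrightarrow\ (b,-y^*)\in\hat N_\varepsilon((t_0,y_0),\operatorname{gph}\mathcal F').\tag{9}$$

To get (8), test (1) on points $(t,y_j)$ with $t\in I_j$ and divide by $s_j$.

For (9), note that the other points of $\operatorname{gph}\mathcal F'$ near $(t_0,y_0)$ have the form $(t_0+\tau,y_j-\theta)$ with $t_0+\tau\in I_j$ and $\theta\in\Gamma(z_j)$. The distance $d$ of such a point from $(t_0,y_0)$ is at least $\max\{s_j,\|\theta\|\}$. As $d\to0$ we have $j\to\infty$ and $\theta\to0$, so (7) gives

$$b\tau-\langle y^*,y_j-\theta-y_0\rangle=(b-a)s_j+\langle y^*,\theta\rangle+o(s_j)\le(\varepsilon+o(1))d.$$

(i) If (D) fails, there are $\delta>0$ and a sequence $z_j\to\bar z$ that is not $(\varepsilon,\delta)$-dominated for any $\varepsilon>0$. Let $T$ be its block at $0$. By (8) and (9), $a+\delta$ belongs to $\hat D^*\mathcal F'(0,\bar y)(y^*)$ but not to $\hat D^*G'(0,\bar y)(y^*)$.

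(ii) Let (DM) fail for some $\delta$, and put $t_k=4^{-k}$. For each $k$ there are $z^k=(p^k,y^k)\in\operatorname{gph}\mathcal F$ with $\|z^k-\bar z\|\le t_k/k$, and a sequence converging to $z^k$ that is not $(1/k,\delta)$-dominated. Arrange that $s_1\le t_k/2$ for this sequence. Let $T_k\subset[t_k,2t_k]$ be its block at $t_k$, and let $a_k$ be the corresponding limit. Since $|a_k|\le\|y^*\|$, we may keep only a subsequence of indices $k$ along which $a_k\to a$.

Put $T=(-1,0]\cup\bigcup_kT_k$, with $(\pi,u)=\bar z$ on $(-1,0]$. Since $\|\pi-\bar p\|\le2t_k$ on $T_k$, the map $\pi$ is $8$-Lipschitz on $T$.

Let $(t^*,-v^*)$ be an $\eta$-normal to $\operatorname{gph}G'$ at $(t,y)$. If $t$ is neither $0$ nor one of the $t_k$, then $G'$ is constant near $t$, so $|t^*|\le\eta$. The same bound holds at $t=0$: test on $(s,\bar y)$ with $s<0$, and on $(t_k,y^k)$. At $t=t_k$ we use (8). Hence

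$$D_M^*G'(0,\bar y)(y^*)\subset\{0\}\cup(-\infty,a].$$

On the other hand, (9) shows that every $b\in(a,a+\delta)$ lies in $D_M^*\mathcal F'(0,\bar y)(y^*)$. Taking $b\ne0$ shows that (4) fails. ∎

We now give situations in which the conditions hold with no domination or selection assumption.

**Proposition 3.3.** *Let $y^*\in K^*_{up}$, let $K_1$ be weakly compact, and let $G_1$ be $G$ or $G+K$. Then (DM) holds in each of the following cases.*

(a) *$\operatorname{gph}G_1$ is sequentially closed for the norm topology of $P$ and the weak topology of $Y$, and the sets $S(z)=\{\theta\in K\mid y-\theta\in G_1(p)\}$ are uniformly bounded for $z=(p,y)\in\operatorname{gph}G$ near $\bar z$.*

(b) *$\operatorname{gph}G_1$ is closed and convex.*

*If $K_1$ is compact, then norm closedness suffices in (a), and (DN) holds.*

*Proof.* Since $K$ is pointed, $\operatorname{Min}_KG_1=\mathcal F$. Bounded sequences in $K$ have weakly convergent subsequences.

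(a) For $z\in\operatorname{gph}G$ near $\bar z$, the set $S(z)$ contains $0$ and is weakly sequentially compact. So $y^*$ attains its maximum on $S(z)$ at some $\theta(z)$. By strict positivity, $y-\theta(z)$ is efficient, that is, $\theta(z)\in\Gamma(z)$. This is the usual existence argument; see [4].

Let $z_j\to z_0=(p_0,y_0)\in\operatorname{gph}\mathcal F$, with $z_0$ near $\bar z$. A subsequence of $\theta_j=\theta(z_j)$ converges weakly to some $\theta\in K$, and $y_0-\theta\in G_1(p_0)$. As $y_0$ is efficient, $\theta=0$. Hence $\beta\|\theta_j\|\le\langle y^*,\theta_j\rangle\to0$, and (5) holds with $\varepsilon=\beta$.

If $K_1$ is compact, the subsequences above converge in norm, and $K_1$ is limited. This gives the last assertion.

(b) The graph is weakly closed, so we need only check the boundedness in (a). If it fails, there are $z_j\to\bar z$ in $\operatorname{gph}G$ and $\theta_j\in S(z_j)$ with $\|\theta_j\|\ge1$. By convexity, $\theta_j/\|\theta_j\|\in S(z_j)$. A weak subsequential limit $\theta\in K$ of these vectors satisfies $\langle y^*,\theta\rangle\ge\beta$ and $\bar y-\theta\in G_1(\bar p)$. This contradicts the efficiency of $\bar y$. ∎

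When $K^*_{up}=\emptyset$, the compactness has to come from the objective. The next proposition supplies it. The ideal in its proof is of the kind introduced by Bautin [3], and estimate (10) is a weak form of Cartan's bounded division theorem; see [9, Section 6.3].

**Proposition 3.4.** *Let $H:\mathbb R^d\to Y$ be real-analytic and let $V\subset\mathbb R^d$ be compact. Then $\{H(w)/\|H(w)\|\mid w\in V,\ H(w)\ne0\}$ is relatively compact in $Y$.*

*Proof.* It suffices to work near one point, say $0$. Choose $\rho>0$ such that $H(w)=\sum_\alpha a_\alpha w^\alpha$ for $\|w\|_\infty\le\rho$, with $\sum_\alpha\|a_\alpha\|\rho^{|\alpha|}<\infty$. Let $I\subset\mathcal O$ be the ideal generated by all the germs $\langle v^*,H\rangle$, $v^*\in Y^*$. By Proposition 2.1(ii), finitely many of them generate $I$, say $h_i=\langle v_i^*,H\rangle$ with $\|v_i^*\|\le1$, $i=1,\dots,N$.

Let $A$ be the Banach space of real series $f=\sum c_\alpha w^\alpha$ with $\|f\|_A=\sum|c_\alpha|\rho^{|\alpha|}<\infty$. Membership in $I+\mathfrak m^n$ is a linear condition on the finitely many coefficients with $|\alpha|<n$. By Krull's theorem, $A\cap I$ is therefore a closed subspace of $A$.

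For integers $m\ge1/\rho$, consider the sets

$$A_m=\Big\{f\in A\cap I\ \Big|\ |f(w)|\le m\sum_i|h_i(w)|\ \text{ whenever }\|w\|_\infty\le1/m\Big\}.$$

They are closed, convex and symmetric, and they cover $A\cap I$. By Baire's theorem, some $A_m$ is a neighborhood of $0$ in $A\cap I$. Since $\sum_i|h_i|\le N\|H\|$, there is $c>0$ such that

$$|f(w)|\le c\,\|f\|_A\,\|H(w)\|\quad\text{for all }f\in A\cap I,\ \|w\|_\infty\le1/m.\tag{10}$$

Let $Y_n=\operatorname{span}\{a_\alpha\mid|\alpha|\le n\}$ and $\tau_n=\sum_{|\alpha|>n}\|a_\alpha\|\rho^{|\alpha|}$. If $\|v^*\|\le1$ and $v^*$ vanishes on $Y_n$, then $f=\langle v^*,H\rangle$ lies in $A\cap I$ and $\|f\|_A\le\tau_n$. By (10) and the Hahn–Banach theorem,

$$\operatorname{dist}(H(w),Y_n)\le c\,\tau_n\|H(w)\|\qquad(\|w\|_\infty\le1/m).$$

The spaces $Y_n$ are finite-dimensional and $\tau_n\to0$. Hence the normalized values form a totally bounded set. ∎

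We call problem (2) *analytic* if $P$ and $X$ are finite-dimensional, $F:P\times X\to Y$ is single-valued and real-analytic, and $C$ is locally bounded with closed graph. Nothing is required of $Y$ and $K$.

**Proposition 3.5.** *For an analytic problem, (DN) holds for every $y^*\in K^*_{sp}$.*

*Proof.* Choose a compact neighborhood $V$ of $\bar p$ and a compact set $X_0\supset C(V)$. Apply Proposition 3.4 to $H(p,x,x')=F(p,x)-F(p,x')$ on $V\times X_0\times X_0$. Let $B$ be the intersection of $K$ with the closure of the set of normalized values. Then $B$ is a compact set of unit vectors of $K$, so $y^*\ge\varepsilon$ on $B$ for some $\varepsilon>0$.

Let $z_j=(p_j,F(p_j,x_j))\to(p_0,y_0)\in\operatorname{gph}\mathcal F$, where $x_j\in C(p_j)$ and $p_0\in\operatorname{int}V$. For large $j$, let $x_j'$ minimize $\langle y^*,F(p_j,\cdot)\rangle$ on the nonempty compact set $\{x'\in C(p_j)\mid H(p_j,x_j,x')\in K\}$. By strict positivity, $\theta_j=H(p_j,x_j,x_j')$ belongs to $\Gamma(z_j)$. If $\theta_j\ne0$, then $\theta_j/\|\theta_j\|\in B$. Thus $\varepsilon\|\theta_j\|\le\langle y^*,\theta_j\rangle$.

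Along a subsequence, $x_j'\to x'\in C(p_0)$ and $\theta_j\to y_0-F(p_0,x')\in K$. This limit is $0$ because $y_0$ is efficient. ∎

The following examples show that these results are sharp. In all of them $P=\mathbb R$ and $\bar z=(0,0)$, and maps are empty where they are not specified. In Examples 3.1–3.4, $\operatorname{gph}G$ contains points $(p,0)$ with $p\downarrow0$, so $\hat D^*G(\bar z)(y^*)\subset\mathbb R_-$. In each of them we show that $\hat D^*\mathcal F(\bar z)(y^*)=\mathbb R$, so that (3) fails.

**Example 3.1.** Let $y^*\notin K^*_{sp}$, and take a unit vector $b\in K$ with $\langle y^*,b\rangle\le0$. The problem with $F(p,x)=xb$ and $C(p)=\{x\in\mathbb R\mid x^2\le p\}$ is analytic, and $\mathcal F(p)=\{-\sqrt p\,b\}$ for $p\ge0$. For every $u^*\in\mathbb R$, the quotient in (1) is at most $u^*p/(p+\sqrt p)$, which tends to $0$.

For $y^*\in K^*_{sp}$, the same problem satisfies (DN) but not (H).

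**Example 3.2.** Let $y^*\in K^*_{sp}\setminus K^*_{up}$, and take unit vectors $b_n\in K$ with $\langle y^*,b_n\rangle\to0$. Choose smooth functions $\chi_n$ with disjoint compact supports in $(0,2)$ and $\chi_n(1/n)=1$. Choose $r_n\downarrow0$ with $r_n\|\chi_n\|_{C^n}\le2^{-n}$. Then

$$F(p,x)=-\sum_nr_n\chi_n(x)b_n$$

is of class $C^\infty$. Put $C(0)=\{0\}$ and $C(r_n/n)=\{0,1/n\}$, so that $\operatorname{gph}C$ is compact. We have $\mathcal F(r_n/n)=\{-r_nb_n\}$. The quotient in (1) equals $(u^*/n+\langle y^*,b_n\rangle)/(1/n+1)$, which tends to $0$. So analyticity cannot be replaced by smoothness in Proposition 3.5.

**Example 3.3.** Let $y^*\in K^*_{up}$ and suppose that $K_1$ is not weakly compact. Then the bounded closed convex set $\{k\in K\mid\langle y^*,k\rangle=1\}$ is not weakly compact, so it contains a basic sequence $(b_n)$. For $0\le p\le1$, put

$$G(p)=\Big\{-\sum_nt_nb_n\ \Big|\ 0\le t_n\le p,\ \sum_nt_n\le1\Big\}.$$

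The graph is bounded and convex. It is closed, because the coordinate functionals are continuous on the closed span of $(b_n)$ and Fatou's lemma preserves $\sum t_n\le1$. If $p>0$ and $\sum t_n<1$, then some $t_n$ can be increased, so the point is not efficient. Thus $y^*=-1$ on $\mathcal F(p)$ for $p>0$, while $\mathcal F(0)=\{0\}$. Hence $\bar z$ is isolated in $\operatorname{gph}\mathcal F$.

**Example 3.4.** Suppose that $K_1$ is not compact, and take unit vectors $b_n\in K$ with no convergent subsequence. Put $G(0)=\{0\}$ and $G(1/n)=\{0,-b_n\}$. The graph is closed and bounded, and $\bar z$ is again isolated in $\operatorname{gph}\mathcal F$.

**Example 3.5.** Suppose that $K_1$ is not limited. After passing to a subsequence and rescaling, we obtain $v_k^*\xrightarrow{*}0$ and $b_k\in K_1$ with $\langle v_k^*,b_k\rangle=1$. Let $b(s)=b_k$ on $(1/(k+1),1/k]$ and $b(s)=0$ elsewhere. Put

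$$f(p)=\int_0^pb(s)\,ds,\qquad G(p)=f(p)+K.$$

Then $\mathcal F=f$ is Lipschitz and $\mathcal R(p,y)=\{f(p)\}$ on its domain, so (H) holds.

Given $\lambda\in\mathbb R$, let $y_k^*=y^*+(\lambda-\langle y^*,b_k\rangle)v_k^*$. Then $y_k^*\xrightarrow{*}y^*$ and $\langle y_k^*,b_k\rangle=\lambda$. So $(\lambda,-y_k^*)$ is a Fréchet normal to $\operatorname{gph}f$ at the points over $(1/(k+1),1/k)$. Therefore $D_N^*\mathcal F(\bar z)(y^*)=\mathbb R$.

On the other hand, $G(p)\subset G(p-s)$ for $s\ge0$. So every $\eta$-normal $(u^*,-v^*)$ to $\operatorname{gph}G$ has $u^*\ge-\eta$. Hence $D_N^*G(\bar z)(y^*)\subset\mathbb R_+$, and (4) fails for $D_N^*$.

With $F(p,x)=x$ and $C=G$, the chain rule assumptions of [16, Theorem 3.1(ii)] hold as well, since $F$ is linear. The normal coderivative estimate stated there is therefore false for the cone $\{(t,v)\in\mathbb R\times\ell^2\mid\|v\|\le t\}$.

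We can now state the main result in terms of the data of (2). Let

$$M(p,y)=\{x\in C(p)\mid y\in F(p,x)\},$$

and let $M_0$ be the restriction of $M$ to $\operatorname{gph}\mathcal F$. For $\bar x\in M(\bar z)$, put

$$\Lambda=\bigcup_{(p^*,x^*)\in D^*F(\bar p,\bar x,\bar y)(y^*)}\big[p^*+D^*C(\bar p,\bar x)(x^*)\big],\qquad\Sigma=\{u^*\mid(u^*,-y^*)\in D_M^*M(\bar z,\bar x)(0)\}.$$

Define $\hat\Lambda$ and $\hat\Sigma$ in the same way with Fréchet coderivatives. The inclusions $\hat\Sigma\subset\hat\Lambda$, $\Sigma\subset\Lambda$ and $\Lambda\subset\hat\Sigma$ are the chain rule conditions (14), (16) and (23) of [16], in the form in which they are used there.

**Theorem 3.1.** *Let $y^*\in Y^*$ be arbitrary and let $\bar x\in M(\bar z)$.*

(i) *If (D) holds and $\hat\Sigma\subset\hat\Lambda$, then*

$$\hat D^*\mathcal F(\bar z)(y^*)\subset\hat\Lambda.\tag{11}$$

(ii) *Assume (DM) if $D^*=D_M^*$, and (DN) if $D^*=D_N^*$. If $M_0$ is inner semicontinuous at $(\bar z,\bar x)$ and $\Sigma\subset\Lambda$, then*

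$$D^*\mathcal F(\bar z)(y^*)\subset\Lambda.\tag{12}$$

*If, in addition, $M_0$ admits a local upper Lipschitzian selection at $(\bar z,\bar x)$, then (11) is an equality. So is (12) when $\Lambda\subset\hat\Sigma$, in particular when $F$ and $C$ are regular at $(\bar p,\bar x,\bar y)$ and $(\bar p,\bar x)$.*

*Proof.* The graph of $M$ projects onto $\operatorname{gph}G$. So $z^*\in\hat N_\eta(z,\operatorname{gph}G)$ implies $(z^*,0)\in\hat N_\eta((z,x),\operatorname{gph}M)$ for each $x\in M(z)$. Together with (3), this gives $\hat D^*\mathcal F(\bar z)(y^*)\subset\hat\Sigma$, and (i) follows.

For (ii), let $u^*\in D^*\mathcal F(\bar z)(y^*)$. Proposition 3.1(ii) represents $u^*$ by $\eta_k$-normals to $\operatorname{gph}G$ at points $z_k\in\operatorname{gph}\mathcal F$. Choose $x_k\in M_0(z_k)$ with $x_k\to\bar x$. The observation above gives $u^*\in\Sigma\subset\Lambda$.

For the reverse inclusions, add the inequalities defining Fréchet normals to $\operatorname{gph}F$ and to $\operatorname{gph}C$ along $\operatorname{gph}M$. This shows that $\hat\Lambda\subset\hat\Sigma$. Now let $u^*\in\hat\Sigma$. For $z\in\operatorname{gph}\mathcal F$ near $\bar z$, choose $x\in M_0(z)$ with $\|x-\bar x\|\le\ell\|z-\bar z\|$. Then

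$$\langle(u^*,-y^*),z-\bar z\rangle\le o(\|z-\bar z\|+\|x-\bar x\|)=o(\|z-\bar z\|).$$

Hence $\hat\Lambda\subset\hat\Sigma\subset\hat D^*\mathcal F(\bar z)(y^*)\subset D^*\mathcal F(\bar z)(y^*)$, which gives both equalities. Under regularity, $\Lambda=\hat\Lambda\subset\hat\Sigma$. ∎

**Remark 3.2.** By Remark 3.1, Theorem 3.1 covers the Fréchet and mixed cases under (H), and it imposes the conditions on $M$ only over efficient points.

A second criterion for equality in (12), based on condition (24) of [16], is omitted because it is not sufficient. Take $F(p,x)=x$, $K=\mathbb R_+$ and the map $C(p)=[p/4,p/2]\cup[p,2p]$, $p\ge0$, from [16, Example 3.2]. Then $\mathcal F(p)=\{p/4\}$ and $M(p,y)=\{y\}$ on their domains, so that criterion is met. But for $y^*=1$ we have $1\in\Lambda$, whereas $D^*\mathcal F(0,0)(1)=(-\infty,1/4]$.

**Theorem 3.2.** *Fix $Y$, $K$ and $y^*\in Y^*$.*

(i) *Formula (3) holds for all analytic problems if and only if $y^*\in K^*_{sp}$. In that case (4) holds for $D_M^*$ and $D_N^*$.*

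*In (ii)–(iv), let $y^*\in K^*_{up}$.*

(ii) *Formula (3) holds for all problems in which $G$ or $G+K$ has a closed convex graph if and only if $K_1$ is weakly compact. In that case*

$$\hat D^*\mathcal F(\bar z)(y^*)=D_M^*\mathcal F(\bar z)(y^*)=\{u^*\mid\langle u^*,p-\bar p\rangle\le\langle y^*,y-\bar y\rangle\ \ \forall(p,y)\in\operatorname{gph}G\}.$$

(iii) *Formula (3) holds for all problems in which $G$ is locally bounded with closed graph if and only if $K_1$ is compact. In that case (4) holds for $D_M^*$ and $D_N^*$.*

(iv) *Estimate (4) holds with $D^*=D_N^*$ for all problems satisfying (H) if and only if $K_1$ is limited. For separable or reflexive $Y$, this means that $K_1$ is compact.*

*Proof.* Sufficiency follows from Proposition 3.1, combined with Proposition 3.5 for (i), Proposition 3.3 for (ii) and (iii), and Remark 3.1 for (iv). For the displayed formula, apply (3) and (4) to whichever of $G$ and $G+K$ has a closed convex graph, and use its regularity and $y^*\in K^*$. Necessity is given by Examples 3.1, 3.3, 3.4 and 3.5, respectively. ∎

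We finish with explicit formulas for analytic problems, including operator constraints

$$C(p)=\{x\mid h(p,x)\in\Theta\},\tag{13}$$

where $h:P\times X\to\mathbb R^s$ is continuously differentiable and $\Theta$ is closed. Below, $N$ denotes the limiting normal cone.

**Theorem 3.3.** *Let problem (2) be analytic and let $y^*\in K^*_{sp}$. Then*

$$D_N^*\mathcal F(\bar z)(y^*)\subset\bigcup_{\bar x\in M(\bar z)}\Big[\nabla_pF(\bar p,\bar x)^*y^*+D^*C(\bar p,\bar x)\big(\nabla_xF(\bar p,\bar x)^*y^*\big)\Big].\tag{14}$$

(i) *Suppose that $M(\bar z)=\{\bar x\}$, that $C$ is regular at $(\bar p,\bar x)$, and that $M_0$ admits a local upper Lipschitzian selection at $(\bar z,\bar x)$. Then all three coderivatives of $\mathcal F$ at $y^*$ equal the right side of (14).*

(ii) *Suppose that $C$ is given by (13) and that $\nabla h(\bar p,\bar x)$ is onto for each $\bar x\in M(\bar z)$. Then for each $u^*\in D_N^*\mathcal F(\bar z)(y^*)$ there are $\bar x\in M(\bar z)$ and $w^*\in N(h(\bar p,\bar x),\Theta)$ with*

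$$(u^*,0)=\nabla F(\bar p,\bar x)^*y^*+\nabla h(\bar p,\bar x)^*w^*.$$

*Proof.* Let $u^*\in D_N^*\mathcal F(\bar z)(y^*)$. By Propositions 3.5 and 3.1, it is represented by $(u_k^*,-y_k^*)\in\hat N_{\eta_k}(z_k,\operatorname{gph}G)$, with $z_k=(p_k,y_k)$. Choose $x_k\in M(z_k)$. Along a subsequence, $x_k\to\bar x\in M(\bar z)$.

The map $(p,x)\mapsto(p,F(p,x))$ sends $\operatorname{gph}C$ into $\operatorname{gph}G$. It is smooth, with some Lipschitz constant $\ell$ near $(\bar p,\bar x)$. Hence

$$(u_k^*,0)-\nabla F(p_k,x_k)^*y_k^*\in\hat N_{\ell\eta_k}((p_k,x_k),\operatorname{gph}C).$$

The sequence $y_k^*$ is bounded and the derivatives converge in norm. Passing to the limit gives (14).

In (i), the right side of (14) is $\hat\Lambda$. The proof of Theorem 3.1 shows that it is contained in $\hat D^*\mathcal F(\bar z)(y^*)$. Part (ii) follows from (14) and the formula $N((\bar p,\bar x),\operatorname{gph}C)=\nabla h(\bar p,\bar x)^*N(h(\bar p,\bar x),\Theta)$, valid for surjective derivatives [11, Theorem 1.17]. ∎

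**Example 3.6.** Let $Y=C[0,1]$ with its natural cone, so that $K^*_{up}=\emptyset$. Put $F(p,x)(s)=e^{(x-s)^2}$ and $C(p)=[p,2]$, and take $\bar p=\bar x=1$ and $\bar y=F(1,1)$. The problem is analytic, $\bar y$ is efficient, and $\operatorname{gph}C$ is convex. Near $\bar z$ we have $M(p,y)=\{\sqrt{\ln y(0)}\}$ on the domain of $M$, so Theorem 3.3(i) applies. Since $D^*C(1,1)(x^*)=\{x^*\}$ for $x^*\ge0$, every finite positive measure $\mu$ with full support satisfies

$$\hat D^*\mathcal F(\bar z)(\mu)=D_M^*\mathcal F(\bar z)(\mu)=D_N^*\mathcal F(\bar z)(\mu)=\Big\{\int_0^12(1-s)e^{(1-s)^2}\,d\mu(s)\Big\}.$$
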